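# On the Price of Sliding Windows in Real-time Wireless Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers an access point that serves real-time flows over independent unreliable links. Each flow suffers a loss-of-credibility (LoC) determined by its timely deliveries in the last $T$ intervals. We compare the minimum long-run LoC with the minimum LoC of a single window known in advance, both taken over all scheduling policies, and call the difference the *price of sliding*. We find its order as $T\to\infty$ in every fixed network whose requirements are positive, feasible, and use the full capacity. The losses may differ between flows. They are smooth, strictly convex, soft versions of the quadratic shortage, and act on the scale $\sqrt T$.

There are exactly three cases. Without resource pooling, the price is $\Theta(T)$. With pooling, it is $O(1)$ if the best way to share a shortage among the flows is affine, and $\Theta(\log^2T)$ otherwise. Under pooling, we give explicit online policies that attain these orders, and a formula for the minimum LoC up to the same error. In the last case, policies with asymptotically Gaussian window counts lose a constant factor.

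## I. Introduction

A controller that estimates the state of a machine from wireless sensors needs enough recent readings, and it needs them at every moment. Guo and Hou [1] have measured this need by the *loss-of-credibility* (LoC), a convex function of the shortage of timely deliveries in the last $T$ intervals. They give all flows the same loss function, assume resource pooling, approximate each window count by a Gaussian variable, and optimize its mean and variance. This approach has since grown into a theory of second-order network optimization [2], [3].

The underlying question is how small the LoC can really be. It is a Markov decision problem with $2^{NT}$ states, and its difficulty is that every delivery belongs to $T$ overlapping windows. A scheduler that cares about only one window can wait until that window is nearly over and then divide the total shortage in the best way. We ask whether one scheduler can do as well in all windows at once.

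We answer this question for fully loaded networks with smooth losses of the kind specified in Section II. Under pooling, all windows can be served almost as well as one. The extra cost is bounded if the best division of the shortage is affine, and is of exact order $\log^2T$ otherwise, while the LoC itself is of order $T$. In the non-affine case, optimal window counts are not Gaussian, and no choice of means and variances in a Gaussian model reaches the optimum. Without pooling, the extra cost is a constant fraction of the LoC.

The order $\log^2T$ arises as follows. To give a flow its correct share of the current window, the scheduler must repeat what it did $T$ intervals ago and add a correction. For an affine division, the corrections telescope. Otherwise they accumulate like a sum of Brownian paths, and the schedule becomes too steep to follow. It must then be flattened on each of about $\log T$ time scales. These scales share one bounded service rate, so each costs order $\log T$. Our main tool is an online rule that does the flattening at this cost.

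The paper is organized as follows. Section II gives the model and the main theorem. Section III reduces LoC minimization to a tracking problem. Section IV describes our policy, and Section V analyzes it. Section VI proves the lower bounds. Section VII discusses related work, and Section VIII concludes.

## II. System Model

We use the network model of [1], [4]. There are $N\ge2$ clients, and time is divided into intervals of $\tau$ slots. Each client has one new packet per interval, which expires when the interval ends. One packet can be transmitted per slot. A transmission to client $i$ succeeds independently with probability $p_i\in(0,1)$, and its outcome is known at once.

A *strategy* is a deterministic work-conserving rule for one interval. There are finitely many strategies. A *policy* chooses a strategy for each interval, and may use $T$, the whole history, and randomization. Since our losses are monotone, idling cannot help: one can simulate an idling policy and give its unused slots to pending packets. Let $\mathcal F_t$ contain the first $t$ intervals and the strategy chosen for the next one.

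Client $i$ requires $q_i>0$ deliveries per interval. If it has $X_i(t)$ deliveries in the first $t$ intervals, its *debt* is $d_i(t)=(q_it-X_i(t))/p_i$, with $d(t)=0$ for $t\le0$. We write $\Delta$ for a one-step increment, $x_S=\sum_{i\in S}x_i$, and
$$\varepsilon=T^{-1/2},\qquad W(t)=\sum_id_i(t),\qquad y(t)=\varepsilon\big(d(t)-d(t-T)\big),\qquad v(t)=\sum_iy_i(t).$$

Let $\Gamma_S$ be the number of transmissions needed to deliver the packets of $S$, and let
$$\delta_S=E\min(\tau,\Gamma_S)-\sum_{i\in S}q_i/p_i .$$
**Throughout, we assume full load:** $\delta_S\ge0$ for all $S$, and $\delta_{[N]}=0$. The network is *pooled* if $\delta_S>0$ for every nonempty proper subset $S$.

We recall some facts from [4]. At most $\min(\tau,\Gamma_S)$ slots are spent on $S$, so
$$E\Delta d_S\ge-\delta_S. \tag{1}$$
Equality holds exactly when the strategy *favors* $S$, that is, never serves another client while a packet of $S$ is pending. In particular, $W$ is a martingale. If $x_1\ge\dots\ge x_N$ and clients have priority in this order, summation by parts gives
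$$E[x\cdot\Delta d]=-\sum_{j<N}(x_j-x_{j+1})\,\delta_{\{1,\dots,j\}}. \tag{2}$$
By (2) and the separating hyperplane theorem, every vector $m$ with $m_{[N]}=0$ and $m_S\ge-\delta_S$ for all $S$ is the mean of $\Delta d$ under some mixture of priority orders.

The LoC in interval $t$ is $Tf(y(t))$, where $f(y)=\sum_iC_i(y_i)$. The choice $C_i(z)=(z^+)^2$ gives the quadratic LoC simulated in [1]. We call $C_i:\mathbb R\to[0,\infty)$ *regular* if:

- it is smooth and nondecreasing;
- $C_i''$ is positive and bounded, and is bounded away from zero on $[0,\infty)$;
- each derivative of $\log C_i''$ of order at least one is bounded.

Losses are regular everywhere except in Corollary 2, which covers hard thresholds such as $(z^+)^2$.

Let $g(v)=\min\{f(y):\sum_iy_i=v\}$, and let $\phi(v)$ be the minimizer. This is the optimal risk-sharing rule of Borch [5]. It equalizes the numbers $C_i'(\phi_i)$, so
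$$\phi_i'=\frac{1/C_i''(\phi_i)}{\sum_j1/C_j''(\phi_j)}\in(0,1). \tag{3}$$
By repeated differentiation, all derivatives of $\phi$ of order at least one are bounded. So are those of $g$ of order at least two.

For an example, let $C_i(z)=E[((z-s_i\Lambda)^+)^2]$, where $\Lambda$ is standard logistic. This is a quadratic loss whose threshold has softness $s_i>0$. It is regular, since $C_i''(z)=2/(1+e^{-z/s_i})$. By (3), $\phi_i'\to1/N$ as $v\to\infty$, and it follows that $\phi$ is affine only if all $s_i$ are equal.

Write $\operatorname{avg}_tx_t=\limsup_n\frac1n\sum_{t=1}^nx_t$, and define
$$L_T=\inf\ \operatorname{avg}_tE[Tf(y(t))],\qquad V_T=\inf\ E[Tf(y(T))],$$
with both infima over all policies. Given the past, each window is a single-window problem. Hence $L_T\ge V_T$.

**Theorem 1.** *Fix a fully loaded network with regular losses, and let $T\to\infty$.*

1. *If the network is pooled and $\phi$ is affine, then $L_T-V_T=O(1)$.*
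2. *If it is pooled and $\phi$ is not affine, then $L_T-V_T=\Theta(\log^2T)$.*
3. *If it is not pooled, then $L_T-V_T=\Theta(T)$.*

*In the pooled cases, $V_T=aT+b\sqrt T+O(1)$, where*
$$a=Eg(G),\qquad b=\frac\kappa6Eg'''(G)-\frac12E\Big[g''(G)\sum_i\frac{\phi_i(G)}{p_i}\Big].$$
*Here $G\sim\mathcal N(0,\sigma^2)$, and $\sigma,\kappa$ are the network constants of Lemma 1.*

Below, $T$ is large. The letters $c,K$ denote positive constants that may change from line to line, but do not depend on $T$, $t$, or the policy. We write $\|X\|_p=(E|X|^p)^{1/p}$. We often use Burkholder's inequality [6]: for $1<p<\infty$, a martingale, its running maximum, and its square function have comparable $L^p$ norms. In particular, a sum of $l$ bounded martingale differences has $L^p$ norm $O(\sqrt l)$.

## III. The Formulation of the Tracking Problem

In this section, we show that the LoC of any policy is determined by how closely $y(t)$ follows $\phi(v(t))$. The policy affects the variance of $W$, so we first find moments that it cannot affect. Let
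$$\xi=\sum_i\Delta d_i,\qquad\alpha=\sum_i\Delta d_i/p_i,\qquad\beta=\sum_i\Delta d_i/p_i^2 .$$

**Lemma 1.** *There are constants $\sigma^2>0$ and $\kappa$ such that, under every strategy,*
$$E\xi=0,\qquad E\xi^2\ge c,\qquad E[\xi^2+\alpha]=\sigma^2,\qquad E[\xi^3+3\xi\alpha+2\beta]=\kappa .$$

*Proof.* The first claim is the equality case of (1). The second holds because all transmissions fail with positive probability.

Let $Y_i$ indicate a delivery to client $i$, let $\Gamma=\Gamma_{[N]}$, and let $x>0$. A transmission to any pending client multiplies the running value of $\prod_i(1+xY_i/p_i)$ by a factor of mean $1+x$. Optional stopping at slot $\min(\tau,\Gamma)$ gives
$$1=(1+x)^{-\tau}E\Big[\prod_i\Big(1+\frac{xY_i}{p_i}\Big);\Gamma>\tau\Big]+\prod_i\Big(1+\frac x{p_i}\Big)E\big[(1+x)^{-\Gamma};\Gamma\le\tau\big].$$
The law of $\Gamma$ does not depend on the strategy. Hence neither does the polynomial $E\prod_i(1+xY_i/p_i)$.

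With $s_m=\sum_iY_i/p_i^m$, its coefficients of $x^2$ and $x^3$ are $E[s_1^2-s_2]/2$ and $E[s_1^3-3s_1s_2+2s_3]/6$. Now $\xi,\alpha,\beta$ are constants minus $s_1,s_2,s_3$. Substitution shows first that $E[\xi^2+\alpha]$ is invariant, and then that $E[\xi^3+3\xi\alpha+2\beta]$ is invariant. A mixture with $E\Delta d=0$ gives $\sigma^2\ge c$. ∎

Next, we use Lindeberg's method to obtain an Edgeworth expansion that holds for all policies.

**Lemma 2.** *Let $h$ be smooth, with each derivative of polynomial growth. Put $y=y(T)$, $v=v(T)$, and $\bar y=\sum_iy_i/p_i$. Under every policy,*
$$E\Big[h(v)+\frac\varepsilon2\bar y\,h''(v)\Big]=Eh(G)+\frac{\varepsilon\kappa}6Eh'''(G)+O\big(\varepsilon^2(1+\|y\|_3^2)\big).$$

*Proof.* Define $\Theta(x,Q)=Eh(x+\sqrt Q\,G/\sigma)$ for $Q\ge0$, and $\Theta(x,Q)=h(x)+Qh''(x)/2$ for $Q<0$. This function and its $x$-derivatives have locally Lipschitz $Q$-derivatives. Also,
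$$D:=\tfrac12\Theta_{xx}-\Theta_Q=-\tfrac14Q^-h''''(x).$$
Let $x_t=\varepsilon W(t)$, and define the bounded processes
$$Q_t=\sigma^2+\varepsilon^2\sum_{s\le t}(\alpha_s-\sigma^2),\qquad\tilde Q_t=\kappa+\varepsilon^2\sum_{s\le t}(2\beta_s-\kappa),\qquad 0\le t\le T.$$
Put $M_t=\Theta(x_t,Q_t)+\frac\varepsilon6\tilde Q_t\Theta_{xxx}(x_t,Q_t)$. All derivatives used below are bounded by $\Lambda=K(1+\max_{t\le T}|x_t|)^K$, and each moment of $\Lambda$ is bounded.

Taylor's formula, with $E\xi=0$ and $E[\alpha-\sigma^2]=-E\xi^2$, gives, conditionally on $\mathcal F_t$,
$$\begin{aligned}E\Delta M={}&\varepsilon^2D\,E\xi^2-\varepsilon^3D_xE[\xi\alpha]+\tfrac16\varepsilon^3\tilde Q_tD_{xxx}E\xi^2\\&+\tfrac16\varepsilon^3\Theta_{xxx}E[\xi^3+3\xi\alpha+2\beta-\kappa]+O(\varepsilon^4\Lambda).\end{aligned}$$
By Lemma 1, this is $O(\Lambda(\varepsilon^4+\varepsilon^2Q_t^-))$.

We now bound $Q_t^-$. By Lemma 1,
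$$TQ_t=\sqrt T\,\bar y+\sum_{t<s\le T}(\sigma^2-\alpha_s)\ge-\sqrt T|\bar y|+c(T-t)-|N_t|,$$
where $N_t$ is a sum of $T-t$ bounded martingale differences. Hence
$$\sum_{t<T}Q_t^-\le K\bar y^2+\varepsilon^2\sum_{t<T}\big(|N_t|-c(T-t)/2\big)^+ .$$
The last sum is bounded in $L^2$ by Azuma's inequality. Hölder's inequality now gives $|EM_T-M_0|\le K\varepsilon^2(1+\|y\|_3^2)$.

Finally, $M_0=Eh(G)+\frac{\varepsilon\kappa}6Eh'''(G)$. Since $Q_T=\varepsilon\bar y$ and $|\tilde Q_T|\le K\varepsilon|y|$, we also have $M_T=h(v)+\frac\varepsilon2\bar yh''(v)+O(\varepsilon^2\Lambda(1+|y|^2))$. ∎

Lemma 2 applies to any window, conditionally on its past. Since $\varepsilon|y|\le K$, it implies
$$|Eh(v)-Eh(G)|\le K\varepsilon(1+\|y\|_3). \tag{4}$$
Define the *tracking error*
$$e(t)=\sqrt T\,\big(y(t)-\phi(v(t))\big).$$
We have $|y|\le K(1+|v|)+\varepsilon|e|$ and $|e|\le KT$. Thus, also conditionally on the past of the window,
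$$\|y\|_3^2\le K(1+\|e\|_{3/2}). \tag{5}$$
Together with Jensen's inequality, (4) and (5) give, for $t\ge T$,
$$\big\|E[h(v(t))\mid\mathcal F_{t-T}]-Eh(G)\big\|_2^2\le K\varepsilon^2\big(1+\|e(t)\|_{3/2}\big). \tag{6}$$

**Lemma 3.** *Under every policy, for $t\ge T$,*
$$c\|e(t)\|_{3/2}^2-K\ \le\ E[Tf(y(t))]-aT-b\sqrt T\ \le\ K\big(1+\|e(t)\|_2^2\big).$$

*Proof.* Apply Lemma 2 to $g$ and substitute $y=\phi(v)+\varepsilon e$ in $\bar y$. Then apply (4) to $g''\sum_i\phi_i/p_i$. With (5), this gives
$$TEg(v)=aT+b\sqrt T+O(1+\|e\|_{3/2}).$$
Since the $C_i'(\phi_i)$ are equal, $f(y)-g(v)$ is the sum of the nonnegative terms $C_i(y_i)-C_i(\phi_i)-C_i'(\phi_i)(y_i-\phi_i)$. Some $i$ has $y_i-\phi_i\ge c|y-\phi|$. Regularity gives $C_i''\ge c\exp(-K|v|)$ on $[\phi_i(v),\infty)$. Therefore
$$c\exp(-K|v|)\,|e|^2\le T\big(f(y)-g(v)\big)\le K|e|^2. \tag{7}$$
By Hölder's inequality, the mean of the left side is at least $c\|e\|_{3/2}^2/\|\exp(K|v|)\|_3$. The denominator is bounded by Azuma's inequality, and the lemma follows. ∎

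## IV. An Online Scheduling Policy

In Sections IV and V, the network is pooled. We first show that the debts can be made to follow any slowly moving reference. We then construct a reference whose window increments are close to $\sqrt T\phi(v(t))$.

### A. Following a reference

Let $\delta$ be the least $\delta_S$ over nonempty proper $S$, and let $\rho=\delta/(2N)$. Let $\Pi$ be the orthogonal projection onto vectors with zero sum.

**Lemma 4.** *Let $r(t)\in\mathbb R^N$ be adapted, with $|r(0)|\le K$, $|\Delta r|\le K$, and $|E[r_i(t+1)-r_i(t)\mid\mathcal F_t]|\le\rho$. In interval $t+1$, give priority to clients in decreasing order of $d_i(t)-r_i(t)$. Then, for $t\ge T$,*
$$\|e(t)\|_2\le K+\big\|\Pi\big(r(t)-r(t-T)-\sqrt T\phi(v(t))\big)\big\|_2 .$$

*Proof.* Let $x=\Pi(d-r)$. By (2),
$$E[x\cdot\Delta x\mid\mathcal F_t]\le(-\delta+N\rho)\max_i|x_i|\le-c|x|.$$
Thus $\ell=(1+|x|^2)^{1/2}$ has bounded increments, and has drift at most $-c$ outside a fixed ball. For a small constant $\lambda>0$, Taylor's formula gives
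$$E\exp(\lambda\ell(t+1))\le(1-c)E\exp(\lambda\ell(t))+K,$$
as in [7]. Hence $\|x(t)\|_2\le K$ for all $t$. The claim follows because $e=\Pi e$. ∎

Consider the reference
$$r(t)=\varepsilon t\,\phi(0)+\sqrt T\big(\phi(\varepsilon W(t))-\phi(0)\big).$$
Its increments are bounded and have conditional mean $O(\varepsilon)$. It satisfies $r(t)-r(t-T)=\sqrt T\phi(v(t))$ at $t=T$. If $\phi$ is affine, it does so at every $t\ge T$. Lemmas 3 and 4 therefore prove **the formula for $V_T$ and part 1 of Theorem 1**.

### B. The flattening rule

For general $\phi$, we need a rule that adds rough functions to a running sum while keeping the slope of the sum bounded. We work on the circle $\mathbb R/\mathbb Z$, with $L^2$ norm $\|\cdot\|$.

Take the orthonormal basis formed by the constant function and periodized $C^2$ Daubechies wavelets [8]. Level $j\ge0$ has $2^j$ wavelets, each of mean zero, and we add the constant to level $0$. Multiply the elements of level $j$ by $8^{-j/2}$ and call them $\psi_I$. With $j$ denoting the level of $I$,
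$$\Big\|\sum_Iz_I\psi_I\Big\|^2=\sum_I8^{-j}z_I^2,\qquad|\psi_I^{(m)}|\le K2^{(m-1)j}\quad(m=0,1,2).$$
Each $\psi_I$ is supported within distance $K2^{-j}$ of a point $s_I$. The points of level $j$ form the grid of mesh $2^{-j}$.

The rule has a large parameter $n$. Put
$$\eta=(\log n)^{-1/2},\qquad F(x)=\big((1-x^2)^+\big)^3+\eta,\qquad\nu_j=A_0\sqrt{2^j/n},\qquad\mu_j=A\nu_j,$$
where $A_0$ and $A$ are absolute constants chosen in Section V. Note that $|F'|\le2$ and $|F''|\le K$. Let $J$ be the largest integer with $2\mu_J\le\eta^2$. Then $2^J$ is of order $n/\log^2n$.

The state is a function $Z=\sum_{j\le J}z_I\psi_I$, initially zero. Let $x_j$ be the derivative of the part of $Z$ in levels below $j$. The *width* of $I$ is
$$w_I=\eta F(x_j(s_I))\ge2\mu_j .$$
We call $Z$ *admissible* if $|z_I|<w_I$ for all $I$. Thus a fine level gets less room where the coarse levels are already steep.

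Given an input $H=\sum_IH_I\psi_I$, the rule updates levels $0,1,\dots,J$ in order. The levels already updated determine the new width $\hat w_I$. The new coefficient is
$$\hat z_I=\arg\min_{|z|<\hat w_I}\Big\{\tfrac12(z-z_I-H_I)^2+\mu_j^2P(z,\hat w_I)\Big\},\qquad P(z,w)=-\log(w^2-z^2). \tag{8}$$
The new state is again admissible.

### C. The MRT policy

We now define the *Multiscale-Reference-Tracking* (MRT) policy. It uses the priorities of Lemma 4, with the following reference for each client $i$. Let
$$m=\sqrt T\,E\phi_i(G),\qquad\gamma(t)=\min(1,t^+/T)\big(\sqrt T\phi_i(v(t))-m\big),$$
and interpolate $\gamma$ linearly between integers. Let $\tilde\gamma(t)$ be the point closest to $\gamma(t)$ within distance $\rho/3$ of $\tilde\gamma(t-1)$, with $\tilde\gamma(0)=0$.

Let $\chi(s)=\sin\pi s$ on $[0,1]$, and $\chi=0$ elsewhere. For a large constant $M$, cut $\gamma$ into the overlapping blocks
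$$H_k(s)=\frac MT\,\chi(s)\,\gamma\big((k/2+s)T\big),\qquad0\le s\le1,\quad k\in\mathbb Z .$$
These are continuous on the circle and vanish for $k\le-2$. Run the flattening rule separately on each residue class of $k$ modulo $6$, with $n=c_0T$ for a small constant $c_0$. Let $Z_k$ be the state after input $H_k$, with $Z_k=0$ for $k\le-2$. With $s_k=t/T-k/2$, define
$$R(t)=\frac TM\sum_k\chi(s_k)\,(Z_k+Z_{k-2}+Z_{k-4})(s_k),\qquad r_i(t)=\frac{mt}T+\tilde\gamma(t)+R(t-T).$$
The value $R(t-T)$ uses only blocks that end by time $t$. Hence the policy is online. It stores $O(T)$ numbers per client.

## V. Performance Analysis of the MRT Policy

We first analyze the flattening rule. Through the end of Theorem 2, all constants are absolute and $n$ is large. The first lemma shows that the widths force a bounded slope, and yet are seldom much smaller than $\eta$.

**Lemma 5.** *Every admissible $Z$ satisfies $|Z|\le K$, $|Z'|\le K$, and*
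$$\sum_{I\text{ of level }j}w_I^{-2}\le K2^j\log n\qquad(j\le J).$$

*Proof.* Let $D_j$ be the level-$j$ part of $Z$, and let $F_j=F\circ x_j$. We show by induction that, pointwise,
$$|x_j'|\le2K_1\eta2^jF_j,\qquad|D_j^{(m)}|\le K_1\eta2^{(m-1)j}F_j\quad(m=0,1,2), \tag{9}$$
where $K_1$ depends only on the basis.

The first bound holds for $x_0=0$. If it holds at level $j$, then $|(\log F_j)'|\le4K_1\eta2^j$. For small $\eta$, the function $F_j$ therefore changes by at most a factor of two over a distance $K2^{-j}$. Admissibility and the bounded overlap of the supports give the second bound. It follows that $F\ge\frac34F_j$ between $x_j$ and $x_{j+1}=x_j+D_j'$. Thus
$$|x_{j+1}'|\le3K_1\eta2^jF_j\le2K_1\eta2^{j+1}F_{j+1},$$
which completes the induction.

By (9), $|Z|\le K$. Also, $|x_{j+1}-x_j|$ is at most $K\eta$ everywhere, and at most $K\eta^2$ where $|x_j|\ge1$. Since $J\eta^2\le K$, we get $|Z'|=|x_{J+1}|\le K$.

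Let $\Phi=F^{-2}$, so that $|\Phi''|\le KF^{-4}$. Taylor's formula and (9) give
$$\int\Phi(x_{j+1})\le(1+K\eta^2)\int\Phi(x_j)+\int\Phi'(x_j)D_j' .$$
The last integral equals $-\int\Phi''(x_j)x_j'D_j$, which is at most $K\eta^2\int\Phi(x_j)$ by (9). Hence $\int F_j^{-2}\le(1+K\eta^2)^J\le K$. Since $F_j$ changes by at most a factor of two on each grid cell, the last claim follows. ∎

Next, we establish a drift-plus-penalty inequality, in the sense of [9], for one coefficient.

**Lemma 6.** *Let $A$ be large enough, and let $\mu=A\nu>0$. Fix $z,w$ with $|z|<w$ and $w\ge2\mu$. Let $H$ and $\hat w\ge2\mu$ be random, and suppose that $\zeta=|H|+|\hat w-w|$ has $\|\zeta\|_4\le\nu$. Define $\hat z$ as in (8), and let $u=\hat z-z-H$. Then $|u|\le\zeta+\mu$, and*
$$E\big[\tfrac12u^2+\mu^2P(\hat z,\hat w)\big]\le\mu^2P(z,w)+K\Big(\frac{\mu^4}{w^2}+|EH|^2+|E\hat w-w|^2\Big).$$

*Proof.* For the first claim, we may assume $\hat z\ge0$ by symmetry. The first-order condition gives $0\le-u\le\mu^2/(\hat w-\hat z)$. Also $-u\le\zeta+(\hat w-\hat z)$. One of these two bounds is at most $\zeta+\mu$.

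For the second claim, we may assume $z\ge0$. Choose $\lambda>0$ with $\lambda(w-z+\lambda)=\mu^2$. Put $\ell=w-z+\lambda$ and $\ell'=w+z-\lambda$. Then $\lambda\le\mu\le\ell$ and $\ell'\ge w/2\ge\ell/3$. Hence
$$\mu^2\big[P(z-\lambda,w)-P(z,w)\big]\le-\frac{\mu^2\lambda}\ell+\frac{\mu^2\lambda}{\ell'}\le-\lambda^2+\frac{2\lambda\mu^2}w. \tag{10}$$
Define the linear term
$$Y=-\mu^2\Big(\frac{\hat w-w-H}\ell+\frac{\hat w-w+H}{\ell'}\Big),$$
which satisfies $|Y|\le4\lambda\zeta$. We bound the minimum in (8) by its value at a test point $z^*$.

If $\zeta\le\ell/6$, take $z^*=z-\lambda+H$. The quadratic term is $\lambda^2/2$. Since $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$,
$$\mu^2\big[P(z^*,\hat w)-P(z-\lambda,w)\big]\le Y+10\mu^2\zeta^2/\ell^2 .$$

If $\zeta>\ell/6$, take $z^*=(z-\lambda)\hat w/w$. Then $|z^*-z-H|\le\lambda+\zeta\le7\zeta$ and $|Y|\le24\zeta^2$. The change in $\mu^2P$ is $2\mu^2\log(w/\hat w)\le\mu\zeta\le6\zeta^2$.

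In both cases,
$$\tfrac12u^2+\mu^2\big[P(\hat z,\hat w)-P(z-\lambda,w)\big]\le\tfrac12\lambda^2+Y+K\frac{\mu^2\zeta^2+\zeta^4}{\ell^2}.$$
As $\ell=\mu^2/\lambda$, the last term has mean at most $K\lambda^2/A^2$. We fix $A$ so that this is at most $\lambda^2/4$. Adding (10) gives the upper bound
$$-\tfrac14\lambda^2+\lambda\big(2\mu^2/w+4|EH|+4|E\hat w-w|\big),$$
which is at most the square of the bracket. ∎

**Theorem 2.** *Let $H_1,H_2,\dots$ be continuous random functions on the circle, adapted to a filtration $(\mathcal G_k)$. Suppose that, for all $s,s'$,*
$$E[H_k(s)^4\mid\mathcal G_{k-1}]\le n^{-2},\qquad E\big[(H_k(s)-H_k(s'))^4\mid\mathcal G_{k-1}\big]\le n^{-2}|s-s'|^2 .$$
*Then the states $Z_k$ of the flattening rule always satisfy $|Z_k|,|Z_k'|\le K$. The corrections $U_k=Z_k-Z_{k-1}-H_k$ satisfy*
$$\operatorname{avg}_kE\|U_k\|^2\le K\frac{\log^2n}{n^2}+K\operatorname{avg}_kE\big\|E[H_k\mid\mathcal G_{k-1}]\big\|^2 .$$

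*Proof.* The first claim is Lemma 5. For the second, condition on $\mathcal G_{k-1}$ and drop the index $k$.

The wavelets have mean zero, so Minkowski's inequality gives $\|H_I\|_4\le K\sqrt{2^j/n}$. For the constant basis element, this follows from the first hypothesis. We fix $A_0$ so that $\|H_I\|_4\le\nu_j/2$.

We show by induction on $j$ that Lemma 6 applies with $\nu=\nu_j$, and that $\|\hat z_I-z_I\|_4\le(2+A)\nu_j$. Let $\Delta x_I$ be the change in $x_j(s_I)$. Each coarser level contributes a bounded number of terms to it, so
$$\|\Delta x_I\|_4\le K\sum_{l<j}\nu_l\le K\nu_j .$$
Thus $\|\hat w_I-w_I\|_4\le K\eta\nu_j\le\nu_j/2$, and Lemma 6 applies. Its first claim gives $|\hat z_I-z_I|\le2\zeta+\mu_j$, which completes the induction.

We now bound the drift of the widths. By Taylor's formula,
$$|E\hat w_I-w_I|\le2\eta|E\Delta x_I|+K\eta\nu_j^2 .$$
Put $m_I=|E\hat z_I-z_I|$. By the Cauchy–Schwarz inequality,
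$$|E\Delta x_I|^2\le K\sum_{l<j}2^{j-l}\sum_{I'}m_{I'}^2,$$
where $I'$ ranges over the indices of level $l$ whose support contains $s_I$. Each $I'$ occurs for at most $K2^{j-l}$ indices $I$ of level $j$. Since $\sum_{j>l}8^{-j}4^{j-l}=8^{-l}$,
$$\sum_I8^{-j}|E\Delta x_I|^2\le K\sum_I8^{-j}m_I^2\le K\big(\|EH\|^2+E\|U\|^2\big).$$

Consider the Lyapunov function $\mathcal L=\sum_{j\le J}8^{-j}\mu_j^2P(z_I,w_I)$. It is nonnegative because $w_I\le1$. By Lemma 5,
$$\sum_{j\le J}8^{-j}\frac{\mu_j^4}{w_I^2}\le K\frac{(J+1)\log n}{n^2}\le K\frac{\log^2n}{n^2}.$$
This also bounds the contribution of the terms $K\eta\nu_j^2$. The levels above $J$ contribute at most $K\sum_{j>J}4^{-j}\nu_j^2\le Kn^{-2}\log^2n$ to $E\|U\|^2$. Summing Lemma 6 with weights $8^{-j}$ therefore gives
$$\tfrac12E\|U\|^2+E\Delta\mathcal L\le Kn^{-2}\log^2n+K\|EH\|^2+K\eta^2E\|U\|^2 .$$
For large $n$, we have $K\eta^2\le1/4$. Taking expectations and averaging over $k$ proves the theorem. ∎

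We can now bound the tracking error of the policy.

**Theorem 3.** *Under the MRT policy, $\operatorname{avg}_t\|e(t)\|_2^2\le K\log^2T$. Hence its LoC is at most $aT+b\sqrt T+K\log^2T$.*

*Proof.* At most two terms of $R(t)$ are nonzero. By Lemma 5, $R$ is $K/M$-Lipschitz with $K$ absolute. We fix $M$ so that $K/M\le\rho/3$. As $m/T\to0$, we get $|\Delta r_i|\le\rho$, and Lemma 4 applies.

Since $\phi_i$ is Lipschitz and $W$ is a martingale with bounded increments,
$$\|\gamma(t)\|_8\le K\sqrt T,\qquad\|\gamma(t)-\gamma(t')\|_8\le K|t-t'|^{1/2}. \tag{11}$$
These bounds also hold conditionally on any past that precedes the windows involved.

While $\tilde\gamma$ lags behind $\gamma$, it moves toward $\gamma$ at full speed. Hence
$$|\gamma(t)-\tilde\gamma(t)|\le\max_{l\ge1}\big(|\gamma(t)-\gamma(t-l)|-\rho l/3\big)^+ .$$
By (11), the mean square of the right side is at most $K\sum_ll^4/l^6\le K$.

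Write $U_k=Z_k-Z_{k-6}-H_k$. Since $\sum_k\chi(s_k)^2=1$,
$$R(t)-R(t-T)=\gamma(t)+\mathcal E(t),\qquad\mathcal E(t)=\frac TM\sum_k\chi(s_k)U_k(s_k). \tag{12}$$
Therefore, for $t\ge T$,
$$r_i(t)-r_i(t-T)-\sqrt T\phi_i(v(t))=(\tilde\gamma-\gamma)(t)-(\tilde\gamma-\gamma)(t-T)+\mathcal E(t-T).$$
By (11) and (12), $\|\mathcal E(t)-\mathcal E(t')\|_2\le K$ when $|t-t'|\le1$. We may thus replace sums over $t$ by integrals, and obtain
$$\operatorname{avg}_t\|\mathcal E(t)\|_2^2\le K+KT^2\operatorname{avg}_kE\|U_k\|^2 .$$

Let $\mathcal G_k=\mathcal F_{\lceil(k/2+1)T\rceil}$, which is trivial for negative times. The block $H_k$ is $\mathcal G_k$-measurable, and all windows that enter it start after the time of $\mathcal G_{k-6}$. By (11), each residue class satisfies the hypotheses of Theorem 2 if $c_0$ is small enough.

Let $\bar e=\operatorname{avg}_t\|e(t)\|_2^2$, which is finite. By (6),
$$\operatorname{avg}_kE\big\|E[H_k\mid\mathcal G_{k-6}]\big\|^2\le KT^{-2}\big(1+\sqrt{\bar e}\big).$$
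Theorem 2 and Lemma 4 now give $\bar e\le K(\log^2T+\sqrt{\bar e})$. Thus $\bar e\le K\log^2T$, and Lemma 3 bounds the LoC. ∎

## VI. Lower Bounds for All Policies

For fixed $T$, we have a finite Markov decision process whose state is the list of the last $T$ delivery vectors. Limit points of its state–action frequencies are invariant measures [10, Ch. 8]. Hence there is a stationary delivery process, indexed by $t\in\mathbb Z$, with $E[Tf(y(t))]\le L_T$. Given its past, its future is generated by a policy, so Section III applies. We use this process, with $d$ its cumulative debt, to bound $L_T$ from below.

### A. Pooled networks

**Theorem 4.** *If the network is pooled and $\phi$ is not affine, then $L_T\ge aT+b\sqrt T+c\log^2T$ for large $T$.*

*Proof.* By Lemma 3, it suffices to show $\|e\|_{3/2}\ge c\log T$. We may assume $\|e\|_{3/2}\le\log T$. Fix $i$ such that $h=\phi_i'$ is not constant. Then $\operatorname{Var}h(G)>0$.

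Let $J=\lfloor\frac1{10}\log_4T\rfloor$. For a block $I$ of $\ell=4^j$ consecutive integers, $1\le j\le J$, let $\pi_I$ equal $1,-3,3,-1$ on its four quarters and zero elsewhere. Define
$$\langle x\rangle_I=\frac1\ell\sum_t\pi_I(t)x(t),\qquad P_j=\frac{\|\langle d_i\rangle_I\|_2}\ell,\qquad Q_j=\|\langle e_i\rangle_I\|_1 .$$
By stationarity, $P_j$ and $Q_j$ do not depend on the position of $I$.

*Step 1: the scales share one budget.* Let $\Psi_I(t)=\sum_{s\le t}\pi_I(s)$. Then
$$\langle x\rangle_I=-\frac1\ell\sum_t\Psi_I(t)\big(x(t+1)-x(t)\big),\qquad c\ell^3\le\sum_t\Psi_I(t)^2\le K\ell^3. \tag{13}$$
The function $\Psi_I$ is symmetric and has zero sum, so it is orthogonal to affine functions. It is itself affine on each quarter of $I$. Hence the $\Psi_I$ of the 4-adic blocks of $\{1,\dots,4^J\}$ are mutually orthogonal. Apply Bessel's inequality to the bounded sequence $\Delta d_i$ and take expectations. This gives
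$$\sum_jP_j^2\le K. \tag{14}$$

Now regard $e_i$ as a function of a uniform point of $\{1,\dots,4^J\}$. Let $D_j$ be the difference between its averages over the 4-adic blocks of lengths $4^{j-1}$ and $4^j$. These are martingale differences, and $\langle e_i\rangle_I=\langle D_j\rangle_I$. So $Q_j\le3E|D_j|$. The inequalities of Minkowski and Burkholder give
$$\Big(\sum_jQ_j^2\Big)^{1/2}\le3E\Big(\sum_jD_j^2\Big)^{1/2}\le K\|e\|_{3/2}. \tag{15}$$

*Step 2: the targets do not telescope.* Let $I=\{1,\dots,\ell\}$ and $n\le\ell$. We claim that
$$\Sigma_n=\sum_{k=1}^n\big\langle\sqrt T\phi_i(v)\big\rangle_{I+kT}\quad\text{satisfies}\quad\|\Sigma_n\|_1\ge c\sqrt{n\ell}-K\sqrt\ell. \tag{16}$$
Put $B_k=\langle W\rangle_{I+kT}$ and $h_k=h(v(kT))$. The variable $B_k$ is $\mathcal F_{kT+\ell}$-measurable. By (13) and Lemma 1,
$$E[B_k\mid\mathcal F_{kT}]=0,\qquad EB_k^2\ge c\ell,\qquad\|B_k\|_4\le K\sqrt\ell,\qquad|B_k|\le K\ell .$$
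By Taylor's formula, the $k$-th term of $\Sigma_n$ is $h_k(B_k-B_{k-1})+O(\varepsilon\ell^2)$. Therefore
$$\Sigma_n=\sum_{k=1}^nm_k+h_{n+1}B_n-h_1B_0+O(1),\qquad m_k=B_k(h_k-h_{k+1}).$$

We have $v((k+1)T)=v((k+1)T+\ell)+O(\varepsilon\ell)$. By (6), the conditional means of $h_{k+1}$ and $h_{k+1}^2$ given $\mathcal F_{kT+\ell}$ are thus within $KT^{-2/5}$, in $L^2$, of $Eh(G)$ and $E[h(G)^2]$. It follows that
$$\|E[m_k\mid\mathcal F_{kT}]\|_2\le K\ell T^{-2/5},\qquad Em_k^2\ge\operatorname{Var}h(G)\,EB_k^2-K\ell^2T^{-2/5}\ge c\ell .$$
The sum $Y=\sum_{k\le n}(m_k-E[m_k\mid\mathcal F_{kT}])$ differs from $\sum_km_k$ by $o(1)$ in $L^2$. It is a martingale sum, so $\|Y\|_2^2\ge cn\ell$ and $\|Y\|_4^2\le Kn\ell$. Hölder's inequality gives $\|Y\|_1\ge\|Y\|_2^3/\|Y\|_4^2\ge c\sqrt{n\ell}$, which proves (16).

*Step 3: the true shortages do telescope.* Since $d_i(t)-d_i(t-T)=\sqrt T\phi_i(v(t))+e_i(t)$,
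$$\Sigma_n=\langle d_i\rangle_{I+nT}-\langle d_i\rangle_I-\sum_{k=1}^n\langle e_i\rangle_{I+kT}.$$
With (16), this gives
$$c\sqrt{n\ell}-K\sqrt\ell\le2\ell P_j+nQ_j .$$
By (14), at least $J/4$ of the levels $j>J/2$ have $P_j\le K/\sqrt J$. For such a level, take $n=\lceil K_2\ell/J\rceil$ with $K_2$ a large constant. Then $n\le\ell$ for large $T$, and $n\to\infty$. We obtain $Q_j\ge c\sqrt{\ell/n}\ge c\sqrt J$. By (15), $\|e\|_{3/2}\ge cJ$. ∎

Theorems 3 and 4 prove **part 2 of Theorem 1**. We now draw two consequences. The first concerns policies for which the Gaussian approximation of [1] is accurate.

**Corollary 1.** *Let the network be pooled and $\phi$ not affine. Take one policy for each $T$. Suppose that, for every $i$, the long-run time-averaged law of $y_i(t)$ exists and tends to a Gaussian law as $T\to\infty$. Then, for some $c'>0$, the LoC of these policies exceeds $(1+c')L_T$ for all large $T$.*

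*Proof.* Otherwise the LoC is $aT+o(T)$ along a subsequence. By Lemma 3, $y-\phi(v)\to0$ in probability under the time average. By (4) and (5), $v$ converges in law to $G$. Hence every $\phi_i(G)$ is Gaussian. A continuous increasing map between Gaussian laws is affine, which is a contradiction. ∎

The second gives the leading term for hard thresholds, and does not need convexity.

**Corollary 2.** *Let the network be pooled. Suppose only that each $C_i\ge0$ is continuous and nondecreasing, with $c(z^+)^2-K\le C_i(z)\le K(1+z^2)$. Then $L_T/T$ and $V_T/T$ both tend to $Eg(G)$.*

*Proof.* The growth bounds imply
$$|y|^2\le K\big(1+v^2+f(y)\big). \tag{17}$$
In particular, the minimum defining $g$ is attained, and $g$ is continuous. If $Ef(y)$ is bounded, then $\|y\|_3^3\le K\sqrt T$. By (4), $v$ converges in law to $G$. Thus $\liminf V_T/T\ge Eg(G)$.

The tracking bound of Theorem 3 used only that $\phi$ is smooth with bounded derivatives and that $\sum_i\phi_i(v)=v$. Among such rules, $Ef(\phi(G))$ comes arbitrarily close to $Eg(G)$: choose $\Pi\phi$ to be a suitable compactly supported step function, and then smooth it. Under MRT for such a rule, $y-\phi(v)\to0$ in time-averaged mean square. By (4), (5), and quadratic growth, its LoC divided by $T$ tends to $Ef(\phi(G))$. ∎

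### B. Networks without pooling

**Theorem 5.** *If the network is not pooled, then $cT\le L_T-V_T\le KT$ for large $T$.*

*Proof.* Call a nonempty set $S$ *tight* if $\delta_S=0$. Call a strategy *efficient* if it favors every tight set. By (1), $E\Delta d_S\ge0$ for tight $S$. These means all vanish under an efficient strategy, and their sum is at least $c$ under any other strategy.

A mixture with $E\Delta d=0$ therefore uses only efficient strategies. Using it in every interval gives $L_T\le KT$. It serves every client with positive probability, so the tight sets form a chain $S_1\subset\dots\subset S_m=[N]$ with $m\ge2$. Indeed, if $i\in S\setminus S'$ and $j\in S'\setminus S$ for tight $S,S'$, neither client could be served before the other.

*Step 1: covariances.* Consider the vector $(\Delta d_{S_l})_{l\le m}$ under an efficient strategy. Lemma 1, applied to the clients of a tight set $S$, shows that $\operatorname{Var}\Delta d_S$ is a fixed affine function of $E\Delta d$. For tight $S\subset S'$, a delivery in $S'\setminus S$ occurs only after all of $S$ has been delivered. Hence
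$$\operatorname{Cov}(\Delta d_S,\Delta d_{S'\setminus S})=\sum_{i\in S}\frac{1-q_i}{p_i}\sum_{i\in S'\setminus S}\frac{q_i}{p_i}.$$
The covariance matrix is thus a fixed matrix $\Sigma$ plus a fixed linear function of $E\Delta d$.

It is also nonsingular. Each group $S_l\setminus S_{l-1}$, with $S_0=\emptyset$, is served with positive probability. Its first transmission may succeed or fail while all later ones fail, and these two outcomes differ only in that group. The matrix $\Sigma$ is the covariance under the zero-mean mixture, so it too is nonsingular.

*Step 2: one window.* For $\omega\in\mathbb R^m$, let
$$\tilde g(\omega)=\min\{f(y):\ y_{S_l}\ge\omega_l\text{ for }l<m,\ y_{[N]}=\omega_m\},$$
with minimizer $y^*(\omega)$. The function $\tilde g$ is convex and has at most quadratic growth. By (17), $y^*$ is bounded on bounded sets. Let $\tilde a=E\tilde g(\Omega)$, where $\Omega\sim\mathcal N(0,\Sigma)$.

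Fix $R>0$ and let $n=\lfloor T^{2/3}\rfloor$. Use the zero-mean mixture for $T-n$ intervals, and put $y^0=\varepsilon d(T-n)$ and $\omega^0=(y^0_{S_l})_l$. If $|y^0|>R$, keep this mixture. Otherwise, switch to the mixture with mean $\sqrt T(y^*(\omega^0)-y^0)/n$. It exists for large $T$ by the remark after (2).

The noise of the last $n$ intervals changes $y(T)$ by $o(1)$ in $L^2$. Hence $Ef(y(T))\le E\tilde g(\omega^0)+K/R^2+o(1)$ for $R\ge1$. By the central limit theorem, $\limsup V_T/T\le\tilde a$.

*Step 3: all windows.* Suppose, for a contradiction, that $L_T\le(\tilde a+o(1))T$ along a subsequence. In the stationary process, write $d_{S_l}=M_l+A_l$, where $M_l$ has martingale increments and $A_l$ is predictable and nondecreasing. Here $A_m$ is constant. Put
$$\omega(t)=\varepsilon\big(M(t)-M(t-T)\big),\qquad u(t)=\varepsilon\big(A_1(t)-A_1(t-T)\big)=y_{S_1}(t)-\omega_1(t).$$
By (17), $\|y\|_2\le K$. So a window contains $O(\sqrt T)$ inefficient intervals in expectation. The sum of the conditional means of $\Delta d$ over a window is also $O(\sqrt T)$ in $L^1$.

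By Step 1, the predictable covariance of $\omega(t)$ therefore tends to $\Sigma$ in probability. The martingale central limit theorem [6] shows that $\omega(t)$ converges in law to $\Omega$. Since $f(y)\ge\tilde g(\omega)$, our supposition forces $E[f(y)-\tilde g(\omega)]\to0$.

Choose a ball $\mathcal B\subset\mathbb R^m$ of radius two on which $\omega_l<\phi_{S_l}(\omega_m)$ for all $l<m$. On this ball, $\tilde g(\omega)=g(\omega_m)$. Put $u^*(\omega)=\phi_{S_1}(\omega_m)-\omega_1$. By (7),
$$E\big[\,|u(t)-u^*(\omega(t))|\,;\ \omega(t)\in\mathcal B\,\big]\to0. \tag{18}$$

Fix a small $\lambda>0$, and let $t'=t+\lceil\lambda T\rceil$. Since $A_1$ is monotone and has stationary increments,
$$E|u(t')-u(t)|\le2\frac{t'-t}TEu(t)\le K\lambda. \tag{19}$$

On the other hand, let $D=\omega(t')-\omega(t)$, so that $E|D|^2\le K\lambda$. Given $\mathcal F_t$, the variable $\nabla u^*(\omega(t))\cdot D$ is a constant plus a martingale sum $Y$. We have $1\le|\nabla u^*|\le K$, and the expected fraction of inefficient intervals tends to zero. By Step 1, with probability tending to one,
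$$E[Y^2\mid\mathcal F_t]\ge c\lambda,\qquad E[Y^4\mid\mathcal F_t]\le K\lambda^2 .$$
On this event, Hölder's inequality gives
$$E\big[|\nabla u^*(\omega(t))\cdot D|\ \big|\ \mathcal F_t\big]\ge\tfrac12E\big[|Y|\mid\mathcal F_t\big]\ge c\sqrt\lambda .$$
With probability at least $c$, the point $\omega(t)$ lies within distance one of the center of $\mathcal B$. Then $\omega(t')\in\mathcal B$ unless $|D|\ge1$. Discarding that event and the Taylor remainder of $u^*$ costs at most $KE|D|^2$. By (18),
$$E|u(t')-u(t)|\ge c\sqrt\lambda-K\lambda-o(1).$$
This contradicts (19) for small $\lambda$. Hence $\liminf L_T/T>\tilde a\ge\limsup V_T/T$. ∎

This proves **part 3** and completes the proof of Theorem 1.

## VII. Related Work

Hou, Borkar, and Kumar [4] have introduced the interval model, its capacity region, and debt-based priorities. Hou [11] has studied short-term performance with identical links. Guo and Hou [1], [12] have introduced the windowed loss used here and analyzed it through a Brownian approximation. Lemma 4 adapts their drift argument to a moving reference. Window constraints have a longer history in real-time scheduling, for example in the $(m,k)$-firm deadlines of Hamdaoui and Ramanathan [13].

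Guo, Nakhleh, Hou, Kompella, and Kam [2] have characterized the achievable means and temporal variances over ON-OFF channels, apart from boundary points. Their variance-weighted policy divides fluctuations in fixed proportions, as our reference does in the affine case. Wang and Hou [3] have shown, in a model with one transmission opportunity per update, that the throughputs determine the system-wide variance. The second-moment identity of Lemma 1 is the counterpart for intervals. These works optimize within a Gaussian description. Corollary 1 shows that, for windowed losses, this restriction can cost a constant factor.

The multiscale arguments draw on optimal matching and load balancing. Adding orthogonal contributions from logarithmically many scales goes back to Ajtai, Komlós, and Tusnády [14]. Shor [15] has combined a uniform constraint in one direction with an average cost in the other, and Theorem 2 is an online statement of a similar kind. Bansal and Feldheim [16] and Okechukwu [17] have balanced loads on graphs by applying a restoring drift at every level of a hierarchy. Kanoria [18] has used cancellation across scales in dynamic matching on the line. Our problem needs a slope bound that holds on every sample path, together with the optimal mean-square correction. The state-dependent widths of Section IV provide both.

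## VIII. Conclusion

We have determined the order of the price of sliding in fully loaded real-time wireless networks with regular losses. It is $O(1)$, $\Theta(\log^2T)$, or $\Theta(T)$, according to whether resources are pooled and whether the optimal sharing rule is affine. Under pooling, explicit online policies attain the minimum LoC within these orders.

For hard thresholds, we have obtained only the leading term, and only under pooling. The constant in front of $\log^2T$, and an optimal policy for networks without pooling, remain open.
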